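# How many rules does a disturbed fuzzy system need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbed fuzzy system multiplies the firing level of each rule by a polynomial in a disturbance variable. This paper determines how much accuracy these factors can add. For every function in an open dense class of smooth functions, the best error at a fixed prediction step is found up to constant factors, for all numbers of fuzzy sets per input and all bounds on the mesh ratio. For a nondegenerate function that is strictly monotone in each of its $n$ inputs, accuracy $\varepsilon$ takes on the order of $\varepsilon^{-n/2}$ undisturbed rules, $\varepsilon^{-n/3-\tau/6}$ disturbed rules with equally distributed fuzzy sets, and $\varepsilon^{-n/3}$ disturbed rules with free centres. Here $\tau$ is the vertex cover number of a graph defined by web curvature. When $\tau>0$, the last count forces some centres almost to coincide, even for a quadratic polynomial. A law of the same form is proved for the derivative models.

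## 1. Introduction

A time-series predictor maps $n$ past samples to a future value. When the map is a fuzzy system (FS) on a grid partition, its cost is measured by the number of rules. Triangular fuzzy sets (Fsets) give second order accuracy (Zeng and Singh, 1996), so $O(\varepsilon^{-n/2})$ rules suffice for an error $\varepsilon$. Necessary conditions have been derived from the extrema of the target (Ying and Chen, 1997; Sun et al., 2011). Suitable FS also approximate derivatives (Kreinovich et al., 2000), and rule weights have long been used for tuning (Nauck and Kruse, 1998; Pal and Pal, 1998).

More recently, Salgado and Azevedo Perdicoúlis (2022) introduced the disturbed fuzzy system (DFS), in which antecedents and consequents depend polynomially on a disturbance $h$. Their learning algorithm fits the antecedent polynomials by least squares. Their error estimate is of first order, however, and is obtained by setting the fitted coefficients to zero. This leaves a question: *how many rules can the disturbance of the antecedents save?*

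The closest known result is univariate: linear/linear rational splines approximate smooth, strictly monotone functions to third order (Oja, 1997; see also Ideon and Oja, 2010). Rational bilinear patches have been studied in geometric modelling (Shi et al., 2014), but with the aim of joining them smoothly. In several variables there is a new difficulty, since each rule has one weight and there are $n$ directional errors to cancel. The obstruction turns out to be the curvature of three-webs (Blaschke and Bol, 1938).

This paper answers the question with matching upper and lower bounds for each individual target. At a fixed step, the lower bounds allow arbitrary weights, consequents, centres and membership shapes. The upper bounds come from explicit weights on partitions with alternating long and short intervals.

Section 2 describes the DFS and the design of the weights. Section 3 treats a fixed step, and Section 4 treats the derivative models. Section 5 gives examples and Section 6 concludes.

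## 2. The disturbed fuzzy system

Let $U=[0,1]^n$ with $n\ge2$. Subscripts on $f,F,\Phi,\Psi$ denote partial derivatives. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the target functions.

**Assumption 1.** Axis $i$ carries centres $0=\xi_{i,0}<\dots<\xi_{i,m_i}=1$ and continuous membership functions $A_{i,j}:[0,1]\to[0,1]$ with positive sum. Each $A_{i,j}$ equals $1$ at $\xi_{i,j}$, is monotone on either side of it, and vanishes at and beyond the neighbouring centres. There is one rule for each grid node $\bar x_j$, $j=(j_1,\dots,j_n)$, with firing level $A_j(x)=\prod_iA_{i,j_i}(x_i)$.

The number of rules is $N=\prod_i(m_i+1)$. Put $\delta_i=1/m_i$ and number the inputs so that
$$\delta_1\ge\delta_2\ge\dots\ge\delta_n .$$
There are finitely many numberings, so this does not affect the constants.

A *cell* is a product of intervals between consecutive centres. The *mesh ratio* is at most $R$, where $1\le R<\infty$, if on each axis the longest interval is at most $R$ times the shortest. Every interval on axis $i$ then has length at least $\delta_i/R$. Equally distributed Fsets correspond to $R=1$.

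**Definition 1** (Salgado and Azevedo Perdicoúlis, 2022). Given polynomials $P_j,Q_j$ with $Q_j(0)=1$, the DFS is
$$g(x,h)=\frac{\sum_jA_j(x)Q_j(h)P_j(h)}{\sum_jA_j(x)Q_j(h)} .$$
Its *derivative models* are $g^{(\alpha)}(x)=\partial_h^\alpha g(x,0)$.

At a fixed step $h\neq0$, the numbers $w_j=Q_j(h)$ and $v_j=P_j(h)$ can be chosen freely. If the denominator has no zero in $U$, the $w_j$ have a common sign, which may be taken positive. With $p_j=A_j/\sum_{j'}A_{j'}$, the predictor is therefore
$$g=V/W,\qquad V=\sum_jp_jw_jv_j,\qquad W=\sum_jp_jw_j,\qquad w_j>0. \tag{1}$$
Undisturbed antecedents give $W\equiv1$.

**Lemma 1.** *Let $\sigma$ be a segment parallel to axis $i$ whose projection lies in $[\xi_{i,j-1},\xi_{i,j}]$. Put $t=A_{i,j}/(A_{i,j-1}+A_{i,j})$, a nondecreasing function on this interval. There is a constant $\Delta_\sigma$ such that*
$$g(b)-g(a)=\Delta_\sigma\,\frac{t(b_i)-t(a_i)}{W(a)W(b)},\qquad a,b\in\sigma .$$
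*In particular, $g$ is monotone on $\sigma$.*

*Proof.* Each $p_j$ is a product of normalised univariate memberships. Hence $V=V_0+V_1t$ and $W=W_0+W_1t$ on $\sigma$, with constant coefficients. Take $\Delta_\sigma=V_1W_0-V_0W_1$. ∎

For triangular Fsets, $I\Psi=\sum_jp_j\Psi(\bar x_j)$ is the multilinear interpolant of $\Psi$.

**Lemma 2.** *Let $\Psi$ be a smooth, possibly vector-valued, function on a cell $C$ with sides $\ell_1,\dots,\ell_n$. For $x\in C$,*
$$|I\Psi(x)-\Psi(x)|\le\frac18\sum_i\ell_i^2\max\{|\Psi_{ii}(y)|:y\in C,\ \|y-x\|_\infty\le\ell_i\}.$$

*Proof.* For this proof, order the axes so that $\ell_1\ge\dots\ge\ell_n$. Let $I_i$ be linear interpolation in $x_i$. Then
$$I-1=\sum_iI_{i+1}\cdots I_n(I_i-1).$$
At $x$, the $i$th term is a convex combination of univariate interpolation errors on segments parallel to axis $i$. The first $i-1$ coordinates on these segments are those of $x$, so the segments lie within distance $\ell_i$ of $x$. The univariate error bound finishes the proof. ∎

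### 2.1 Types of input

**Definition 2.** Let $f\in C^\infty(U)$. Input $i$ is *monotone* if $f_i$ has no zero in $U$. It is *folded* if, at some interior point, $f_i=0$, $f_{ii}\ne0$ and $f_{ik}\neq0$ for some $k\ne i$. The function $f$ is *regular* if each input is monotone or folded.

For monotone inputs $i,k$, set
$$\omega_i=\frac{f_{ii}}{f_i},\qquad S_i=\partial_i\omega_i-\tfrac12\omega_i^2,\qquad K_{ik}=\partial_k\omega_i-\partial_i\omega_k=\partial_i\partial_k\log\Big|\frac{f_i}{f_k}\Big| . \tag{2}$$
Here $S_i$ is the Schwarzian derivative in $x_i$. Up to normalisation, $K_{ik}$ is the Blaschke curvature of the web formed by the level curves of $x_i$, $x_k$ and $f$.

**Definition 3.** The *curvature graph* $G$ has the monotone inputs as vertices, with an edge $i\sim k$ when $K_{ik}\not\equiv0$. A monotone input is *projective* if $S_i$ depends on $x_i$ only. A regular function without projective inputs is *nondegenerate*.

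**Remark 1.** Nondegenerate functions form an open dense subset of $C^\infty(U)$. Being folded, and being monotone but not projective, both persist under small perturbations. If $f_i$ has a zero, adding a small quadratic polynomial makes input $i$ folded. If input $i$ is projective, a small local change of $f_{iii}$ destroys that property.

### 2.2 Design of the weights

The design is used twice, so it is stated for a set $M$ of inputs and arbitrary smooth functions $\omega_i$ on $U$, $i\in M$, with values in a finite-dimensional normed space. As before, $K_{ik}=\partial_k\omega_i-\partial_i\omega_k$, and $i\sim k$ means $K_{ik}\not\equiv0$.

**Step 1.** On each axis, choose intervals of alternating lengths $L,L/R,L,L/R,\dots$. On axis $i$ this gives $L\le2\delta_i$.

**Step 2.** For $i\in M$, let $c_i(x_i)$ be the piecewise linear function with $c_i(\xi_{i,j})=\xi_{i,2\lfloor j/2\rfloor}$. It is constant on the long intervals.

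**Step 3.** Treat the inputs outside $M$ as parameters and suppress them from the notation. Define
$$H(c,x)=\sum_{k\in M}\int_{c_k}^{x_k}\omega_k(c_{<k},s,x_{>k})\,ds,\qquad \Phi(x)=-\tfrac12\big[H(0,c(x))+H(c(x),x)\big].$$
The weights are $w_j=\exp\Phi(\bar x_j)$.

The function $H$ is the staircase integral from the usual proof of the Poincaré lemma. Passing through $c(x)$ moves most of the effect of curvature into the short intervals. For $i<k$, put
$$T_{ik}=\delta_i\delta_k^2+\frac{\delta_k^2+\delta_i^2\delta_k}{R},$$
and let $T$ be the sum of $T_{ik}$ over the pairs $i<k$ in $M$ with $i\sim k$.

**Lemma 3.** *Suppose the interval lengths are those of Step 1, up to bounded factors. On every cell, with sides $\ell_1,\dots,\ell_n$:*

*(i) $|\Phi|\lesssim1$, $\ \ell_i|\Phi_i|\lesssim\delta_i$ and $\ell_i^2|\Phi_{ii}|\lesssim\delta_i^2$ for all $i$;*

*(ii) for $i\in M$, the defect $e_i=\omega_i+2\Phi_i$ satisfies $\ell_i^2|e_i|+\ell_i^3|\partial_ie_i|\lesssim T$.*

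*Proof.* Let $\lambda_i$ be the slope of $c_i$ on the cell. By construction,
$$|x_i-c_i|\lesssim\delta_i,\qquad \ell_i(1+\lambda_i)\lesssim\delta_i,\qquad \ell_i^2\lambda_i\lesssim\delta_i^2/R. \tag{3}$$
Since $\Phi$ is a fixed smooth function of $(c(x),x)$, part (i) follows.

For (ii), let all indices run over $M$, and put
$$L_{ki}(c,x)=\int_{c_k}^{x_k}K_{ki}(c_{<k},s,x_{>k})\,ds .$$
Differentiate $H$, substitute $\partial_i\omega_k=\partial_k\omega_i+K_{ki}$, and telescope the integrals of $\partial_k\omega_i$. This gives
$$\frac{\partial H}{\partial x_i}=\omega_i(x)+\sum_{k<i}L_{ki}(c,x),\qquad \frac{\partial H}{\partial c_i}=-\omega_i(c)+\sum_{k>i}L_{ki}(c,x).$$
The two terms $\omega_i(c)$ cancel in $\Phi_i$, leaving
$$-e_i=\sum_{k<i}L_{ki}(c,x)+\lambda_i\Big[\sum_{k<i}L_{ki}(0,c)+\sum_{k>i}L_{ki}(c,x)\Big].$$
Only neighbours $k\sim i$ contribute. Moreover, $L_{ki}(c,x)=O(\delta_k)$ and $L_{ki}(0,c)=O(1)$. By (3),
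$$\ell_i^2|e_i|\lesssim\sum_{k<i,\ k\sim i}\Big(\delta_k\delta_i^2+\frac{\delta_i^2}R\Big)+\sum_{k>i,\ k\sim i}\frac{\delta_i^2\delta_k}R\le T .$$
The limits of integration in $L_{ki}$ involve neither $x_i$ nor $c_i$, so its derivatives in these variables obey the same bounds as $L_{ki}$. Differentiating $e_i$ therefore costs a factor $O(1+\lambda_i)$, which the extra $\ell_i$ absorbs. ∎

## 3. Exact order of a DFS at a fixed step

Let $E(m,R)$ be the infimum of $\|f-g\|_\infty$ over all systems (1) that satisfy Assumption 1 with the given $m=(m_1,\dots,m_n)$ and with mesh ratio at most $R$. Let $\mathcal F$ be the set of folded inputs, and $\mathcal S$ the set of monotone inputs that are not projective.

**Theorem 1.** *For every regular $f$, uniformly in $m$ and $R$,*
$$E(m,R)\asymp\sum_{i\in\mathcal F}\delta_i^2+\sum_{i\in\mathcal S}\delta_i^3+\sum_{i<k,\ i\sim k}\min\{\delta_k^2,\,T_{ik}\}. \tag{4}$$
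*If no input is projective, triangular Fsets attain this order.*

The three lower bounds start from three classical facts. These are monotonicity between centres, as in Ying and Chen (1997); the relation between cross-ratios and the Schwarzian (Ovsienko and Tabachnikov, 2005); and a product identity of Menelaus type around a closed polygon (cf. Bobenko and Suris, 2008).

*Proof.* Let $\|f-g\|_\infty\le\varepsilon$. The centres cut an interval $J$ of axis $i$ into at most $m_i$ *pieces*, the longest of which has length at least $|J|\delta_i$. All intervals $J$ below depend on $f$ only.

If input $i$ is monotone and $a,b$ differ by $r>0$ in coordinate $i$ alone, then $|f(b)-f(a)|\gtrsim r$. Hence there is a constant $c_0>0$ such that
$$\log\frac{g(b)-g(a)}{f(b)-f(a)}=O(\varepsilon/r)\qquad\text{whenever }\varepsilon\le c_0r. \tag{5}$$

**(a) Folded inputs.** Let $i\in\mathcal F$. Near the point of Definition 2, the implicit function theorem solves $f_i=0$ for $x_k$ in terms of $x_i$. This gives an interval $J$ with the following property. For each $s\in J$, there is a line parallel to axis $i$ on which $f_i=0$ at $x_i=s$ and $|f_{ii}|\gtrsim1$ over $J$.

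Let $[s-r,s+r]$ be the longest piece of $J$. On the corresponding line, the two differences $f(s\pm r)-f(s)$ have the same sign and have size $\gtrsim r^2$. By Lemma 1, $g$ is monotone there. Therefore $\varepsilon\gtrsim r^2\gtrsim\delta_i^2$.

**(b) Inputs in $\mathcal S$.** For points $s_j=s+jr$, $j=0,\dots,3$, put
$$\chi(u)=\frac{(u(s_3)-u(s_0))(u(s_2)-u(s_1))}{(u(s_1)-u(s_0))(u(s_3)-u(s_2))}.$$
If $u$ is smooth with $u'\neq0$, and $Su$ is its Schwarzian, Taylor's formula gives
$$\log\Big|\frac{u(b)-u(a)}{b-a}\Big|=\tfrac12\log|u'(a)u'(b)|-\tfrac1{12}(b-a)^2Su(a)+O(|b-a|^3).$$
It follows that $\log\chi(u)=\log3-\frac23r^2Su(s)+O(r^3)$.

For $i\in\mathcal S$, there are two lines parallel to axis $i$ on which $S_i$ differs at some common value of $x_i$. Let $u,v$ be the restrictions of $f$ to these lines. For a sufficiently short interval $J$ containing that value,
$$|\log\chi(u)-\log\chi(v)|\gtrsim r^2\qquad\text{whenever }s_0,s_3\in J .$$
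Take $[s_0,s_3]$ to be the longest piece of $J$. If $\varepsilon>c_0r$, then $\varepsilon\gtrsim\delta_i^3$ already. Otherwise (5) applies. By Lemma 1, the restrictions of $g$ to both lines have the same cross-ratio $\chi(t)$. Thus $r^2\lesssim\varepsilon/r$, and again $\varepsilon\gtrsim\delta_i^3$.

**(c) Edges.** For an oriented segment from $a$ to $b$ with midpoint $\mu$, define
$$\Lambda(u;a,b)=\log\frac{u(b)-u(\mu)}{u(\mu)-u(a)} .$$
This changes sign when the orientation is reversed.

Let $i<k$ with $i\sim k$, and choose an interior point $x^*$ where $K_{ik}\ne0$. Freeze the other inputs, and take a square $J_i\times J_k$ of side $\theta$ around $x^*$. For a segment of length $2r$ in the positive direction of axis $i$,
$$\Lambda(f;a,b)=\int_{a_i}^{a_i+r}\partial_i\log|\bar f_i|\,dx_i, \tag{6}$$
where $\bar f_i$ is the mean of $f_i$ over $[x_i,x_i+r]$. The same formula holds for axis $k$.

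Let $Z$ be a rectangle in the square, with sides parallel to the axes. Subtracting (6) on opposite sides and integrating the transverse derivative, the anticlockwise sum of $\Lambda(f)$ over the four sides equals
$$-\tfrac12\operatorname{area}(Z)\,\big(K_{ik}(x^*)+O(\theta)\big).$$
Fix $\theta$ so small that the $O(\theta)$ term is at most $|K_{ik}(x^*)|/2$ in absolute value.

Now choose a run of consecutive pieces of $J_i$. Let $X_i$ be its length and $Y_i$ the sum of the reciprocal lengths of its pieces. Do the same for $J_k$. The product of the two runs is a rectangle divided into smaller rectangles. On adding their contributions, the interior sides cancel. So the sum of $\Lambda(f)$ over the boundary pieces has absolute value $\gtrsim X_iX_k$.

Suppose first that $\varepsilon\le c_0\ell/2$ for the length $\ell$ of every chosen piece. Then $\Lambda(g)=\Lambda(f)+O(\varepsilon/\ell)$ by (5). Lemma 1 gives
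$$\Lambda(g;a,b)=\log W(a)-\log W(b)+\Lambda(t;a,b).$$
Around the boundary, the terms in $W$ telescope and the terms in $t$ cancel between opposite sides. The sum for $g$ is therefore zero, and
$$X_iX_k\lesssim\varepsilon\,(Y_i+Y_k). \tag{7}$$
If $\varepsilon>c_0\ell/2$ for some piece, (7) holds trivially, because $X_iX_k\le1$.

Two runs are available on each axis.

- The *short* run is the longest piece alone. It has $X_i\gtrsim\delta_i$ and $Y_i\lesssim1/\delta_i$.
- The *long* run consists of all pieces, except that an end piece is dropped if it is shorter than $\theta/3$. Each remaining piece has length at least $\min\{\delta_i/R,\theta/3\}$. So $X_i\ge\theta/3$ and $Y_i\lesssim R/\delta_i^2$.

Apply (7) with the choices (short, short), (long, long) and (long, short) for $(i,k)$. Since $\delta_i\ge\delta_k$, they give respectively
$$\varepsilon\gtrsim\delta_i\delta_k^2,\qquad\varepsilon\gtrsim\delta_k^2/R,\qquad\varepsilon\gtrsim\min\{\delta_k^2,\ \delta_i^2\delta_k/R\}.$$
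Together these yield $\varepsilon\gtrsim\min\{\delta_k^2,T_{ik}\}$. The lower bound in (4) is proved.

**(d) Upper bound.** Let $B$ be the right side of (4), and let $M=\{i:\delta_i^2>B\}$. All inputs in $M$ are monotone. For an edge $i<k$ inside $M$, the minimum in (4) is at most $B<\delta_k^2$, so it equals $T_{ik}$. Hence $T\le B$.

Choose the centres by Step 1. For each projective input, make the change of variable $y_i=u_i(x_i)$, where $u_i$ is the restriction of $f$ to one line parallel to axis $i$, rescaled affinely to an increasing bijection of $[0,1]$. Then $Su_i=S_i$. The chain rule
$$S(\phi\circ u)=(S\phi\circ u)(u')^2+Su$$
shows that the new Schwarzian in this input vanishes identically. Each $K_{ik}$ is multiplied by a positive factor, and interval lengths change by bounded factors. Triangular Fsets in $y_i$ correspond to Fsets in $x_i$ that satisfy Assumption 1 with the chosen centres. It is therefore enough to work with triangular Fsets and with $S_i\equiv0$ for projective inputs.

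Take the weights of Section 2.2, with $\omega_i$ as in (2), and put $v_j=f(\bar x_j)$. Fix $x$ in a cell and set $\Psi(y)=e^{\Phi(y)}(f(y)-f(x))$. Then $\Psi(x)=0$ and
$$g(x)-f(x)=\frac{I\Psi(x)}{I(e^\Phi)(x)},\qquad \Psi_{ii}=e^\Phi\big[f_{ii}+2\Phi_if_i+(\Phi_{ii}+\Phi_i^2)(f-f(x))\big].$$
Since $\Phi$ is bounded, Lemma 2 gives
$$|g(x)-f(x)|\lesssim\sum_i\max_{\text{cell}}\Big(\ell_i^2|f_{ii}+2\Phi_if_i|+\ell_i^3|\Phi_{ii}+\Phi_i^2|\Big).$$
For $i\notin M$, the $i$th term is $\lesssim\delta_i^2\le B$ by Lemma 3(i). For $i\in M$,
$$f_{ii}+2\Phi_if_i=f_ie_i,\qquad \Phi_{ii}+\Phi_i^2=-\tfrac12S_i+\tfrac12\partial_ie_i-\tfrac12\omega_ie_i+\tfrac14e_i^2 .$$
Lemma 3(i) gives $\ell_i|e_i|\lesssim1$. By Lemma 3(ii), the $i$th term is then $\lesssim T+\delta_i^3\|S_i\|_\infty\lesssim B$. ∎

A *vertex cover* of $G$ is a set of vertices meeting every edge. Let $\tau$ be the least size of one.

**Corollary 1.** *Let $f$ be nondegenerate, with $q$ folded inputs. For $0<\varepsilon\le1$, the least number of rules of a system (1) with mesh ratio at most $R$ and error at most $\varepsilon$ satisfies*
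$$N(\varepsilon,R)\asymp\varepsilon^{-n/3-q/6}\,\max\big\{1,\ R^{-1/2}\varepsilon^{-1/6}\big\}^{\tau}. \tag{8}$$
*With undisturbed antecedents, the least number is $\asymp\varepsilon^{-n/2}$ for every $R$.*

*Proof.* We have $\delta_k^2/R\le\min\{\delta_k^2,T_{ik}\}\le\delta_k^2/R+2\delta_i^3$. Every monotone input is in $\mathcal S$, so the edge terms in (4) may be replaced by $\delta_k^2/R$. Up to constants, the following conditions are thus necessary and sufficient for error $\varepsilon$:

- $m_i\gtrsim\varepsilon^{-1/2}$ for the folded inputs;
- $m_i\gtrsim\varepsilon^{-1/3}$ for the monotone inputs;
- $m_i\gtrsim(R\varepsilon)^{-1/2}$ for the inputs of some vertex cover.

Minimising the product gives (8).

For undisturbed antecedents, the upper bound is Lemma 2, and part (a) of the preceding proof handles folded inputs. If $i\in\mathcal S$, then $\omega_i$ does not depend on $x_i$ alone. So there are two parallel lines on which its values stay apart over a short interval $J$. On the longest piece of $J$, of length $\ell$, the two values of $\Lambda(f)$ differ by $\gtrsim\ell$, by (6). Either $\varepsilon\gtrsim\ell$, or (5) applies and both values of $\Lambda(g)$ equal $\Lambda(t)$, because $W\equiv1$. In both cases $\varepsilon\gtrsim\ell^2\gtrsim\delta_i^2$. ∎

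Equally distributed Fsets thus have exponent $n/3+(q+\tau)/6$, and free centres have exponent $n/3+q/6$. If $\tau>0$, the smaller order is reached exactly when $R\gtrsim\varepsilon^{-1/3}$.

## 4. Exact order of the derivative models

At $h=0$ all weights equal $1$, so Theorem 1 does not cover the derivative models. This section treats them in the setting of the original learning algorithm. The Fsets are triangular, the consequents are Taylor polynomials of the data, and the $Q_j$ are to be chosen.

Let $h\in\mathbb R^d$ and $\nu\ge1$. The data are functions $f^{(\alpha)}$ on $U$, $|\alpha|\le\nu$, with $f=f^{(0)}$. They may be time derivatives ($d=1$) or partial derivatives ($d=n$), but no relation between them is required.

Let $\mathcal J$ be the algebra of polynomials in $h$, modulo terms of total degree above $\nu$. Its norm is the sum of the absolute values of the coefficients. An element is invertible when its constant term is nonzero. Define
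$$F(x)=\sum_{|\alpha|\le\nu}f^{(\alpha)}(x)\frac{h^\alpha}{\alpha!}\in\mathcal J,\qquad P_j=F(\bar x_j).$$

**Assumption 2.** The $f^{(\alpha)}$ are real analytic near $U$, and every input of $f$ is monotone. For each $i$ there is an $\alpha$ with $|\alpha|=1$ and $\partial_i^3f^{(\alpha)}\not\equiv0$.

In this section the graph is defined by the $\mathcal J$-valued functions
$$\omega_i=\frac{F_{ii}-f_{ii}}{F_i},\qquad i\sim k\iff\partial_k\omega_i\not\equiv\partial_i\omega_k. \tag{9}$$
Let $D(m,R)$ be the infimum of
$$\max_{1\le|\alpha|\le\nu}\|g^{(\alpha)}-f^{(\alpha)}\|_\infty$$
over all $Q_j$ with $Q_j(0)=1$ and all centres with the given $m$ and with mesh ratio at most $R$.

**Theorem 2.** *Under Assumption 2, uniformly in $m$ and $R$,*
$$D(m,R)\asymp\sum_i\delta_i^3+\frac1R\sum_{i<k,\ i\sim k}\delta_k^2. \tag{10}$$
*Hence the least number of rules is given by (8), with $q=0$ and with $\tau$ the vertex cover number of the graph (9).*

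*Proof.* Regard $g=I(QF)/I(Q)$ as a $\mathcal J$-valued function. Its constant term is $If$. With $\rho=If-f$, the error to be estimated is comparable to
$$\varepsilon=\sup_U|g-F-\rho| .$$

**(a) Upper bound.** Use Section 2.2 with all inputs in $M$ and with the functions (9). These have zero constant term, and so does $\Phi$. Thus $Q_j=\exp\Phi(\bar x_j)\in\mathcal J$ satisfies $Q_j(0)=1$.

Fix $x$ in a cell and put
$$w(y)=e^{\Phi(y)-\Phi(x)},\qquad\Psi(y)=w(y)\big(F(y)-F(x)\big)-\big(f(y)-f(x)\big).$$
By Lemma 3(i), $|w-1|\lesssim\delta_1$ on the cell. The element $Iw(x)$ is bounded and has constant term $1$, so its inverse, a finite geometric series, is bounded. At the point $x$,
$$g-F-\rho=\frac{I\Psi-\rho\,(Iw-1)}{Iw},\qquad |\rho\,(Iw-1)|\lesssim\delta_1^3 .$$
By (9),
$$\Psi_{ii}=wF_ie_i+(w-1)f_{ii}+w(\Phi_{ii}+\Phi_i^2)\big(F-F(x)\big).$$
Since $\Psi(x)=0$, Lemmas 2 and 3 give $|I\Psi(x)|\lesssim T+\delta_1^3$. Finally, $T_{ik}\le2\delta_1^3+\delta_k^2/R$, which proves the upper bound.

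**(b) The cubic terms.** Let $|\alpha|=1$, and let $a_j$ be the coefficient of $h^\alpha$ in $Q_j$. Then
$$g^{(\alpha)}=I(f^{(\alpha)}+af)-I(a)\,I(f).$$
On each cell this has degree at most two in $x_i$.

By Assumption 2, choose $\alpha$, a line parallel to axis $i$, and an interval $J$ on which $|\partial_i^3f^{(\alpha)}|\gtrsim1$. A third difference across the longest piece of $J$ annihilates $g^{(\alpha)}$. Hence $\varepsilon\gtrsim\delta_i^3$.

By analyticity, $f^{(\alpha)}$ is not quadratic on any segment of this line. For fixed $\eta>0$, its distance from the quadratics on a segment of length $\eta$ is positive and continuous in the position of the segment. So $\varepsilon\ge c(\eta)>0$ whenever some interval of the partition is longer than $\eta$. The right side of (10) is bounded. It therefore remains to treat partitions whose intervals all have length at most $\eta$, for a small constant $\eta$ chosen below.

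**(c) The edge terms.** Let $i<k$ with $i\sim k$. By Green's theorem, there is a rectangle in a plane of the variables $x_i,x_k$, with sides parallel to the axes, for which
$$\Omega=\oint(\omega_i\,dx_i+\omega_k\,dx_k)\neq0 .$$
Move its sides inwards to the nearest centres. This changes $\Omega$ by $O(\eta)$. The boundary now consists of $O(1/\delta_k)$ full intervals, with lengths $\ell\in[\delta_k/R,\eta]$.

If $\varepsilon>\eta\delta_k/R$, the required bound holds. So assume $\varepsilon\le\eta\ell$ for all these lengths.

Take a boundary interval from $a$ to $b$ in the positive direction of axis $i$, with midpoint $\mu$. On it, $g=F-f+If+O(\varepsilon)$, and $If$ is affine with slope $f_i(\mu)+O(\eta)$. Consequently
$$g(\mu)-g(a)=\tfrac\ell2\big(F_i(\mu)+O(\eta)\big),$$
$$g(b)-2g(\mu)+g(a)=\tfrac{\ell^2}4(F_{ii}-f_{ii})(\mu)+O(\eta\ell^2+\varepsilon).$$
The identity of Lemma 1 holds in the commutative algebra $\mathcal J$, with $W=I(Q)$ and with $t$ affine. For small $\eta$ it gives
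$$\frac{W(a)}{W(b)}=\frac{g(b)-g(\mu)}{g(\mu)-g(a)}=1+\tfrac\ell2\,\omega_i(\mu)+O(\eta\ell+\varepsilon/\ell).$$
Since $W$ has constant term $1$, its logarithm is defined by a finite series, and
$$\log W(a)-\log W(b)=\tfrac12\int_a^b\omega_i\,dx_i+O(\eta\ell+\varepsilon/\ell).$$
The same holds along axis $k$. Summing around the boundary, with orientations, the left sides cancel. Hence
$$|\Omega|\le C\eta+C\varepsilon R/\delta_k^2,$$
with $C$ independent of small $\eta$. Fix $\eta$ so that $C\eta\le|\Omega|/2$ for every edge. Then $\varepsilon\gtrsim\delta_k^2/R$, which proves (10). The rule count follows as in Corollary 1. ∎

**Remark 2.** The static model $If$ remains of second order in general. With $Q_j\equiv1$, the derivative models are $If^{(\alpha)}$, and a second difference in part (b) shows that they need on the order of $\varepsilon^{-n/2}$ rules. The whole gain in Theorem 2 comes from the antecedent polynomials.

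**Remark 3.** Part (a) uses only smoothness of the data and monotonicity of $f$. One may take the auxiliary function $f=x_1+\dots+x_n$, and let $f^{(1)},\dots,f^{(\nu)}$ be the time derivatives required by a Taylor solver. All of them, monotone or not, are then obtained to accuracy $\varepsilon$ by one DFS with $O(\varepsilon^{-n/3})$ rules.

## 5. Examples

Let $G$ be any graph on $\{1,\dots,n\}$ without isolated vertices, and let
$$f(x)=\sum_i\big(i\,x_i+\tfrac12x_i^2\big)+\sum_{\{i,k\}\in G}x_ix_k .$$
Then $f_i=i+x_i+\sum_{k:\{i,k\}\in G}x_k>0$, and
$$S_i=-\frac3{2f_i^2},\qquad K_{ik}=f_{ik}\big(f_k^{-2}-f_i^{-2}\big).$$
Each $S_i$ depends on a neighbour of $i$, so $f$ is nondegenerate. For an edge, $K_{ik}(0)=k^{-2}-i^{-2}\neq0$. For a non-edge, $K_{ik}\equiv0$. The curvature graph is therefore $G$.

Computing the vertex cover number is NP-hard (Karp, 1972). Hence so is computing the rule exponent for equally distributed Fsets, even for quadratic polynomials. Table 1 lists some cases.

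**Table 1.** Exponent $\beta$ in $N\asymp\varepsilon^{-\beta}$.

| Graph | $n$ | $\tau$ | Undisturbed | DFS, equally distributed | DFS, free centres |
|---|---|---|---|---|---|
| One edge | 2 | 1 | $1$ | $5/6$ | $2/3$ |
| Star | 4 | 1 | $2$ | $3/2$ | $4/3$ |
| Path | 4 | 2 | $2$ | $5/3$ | $4/3$ |
| Complete | 4 | 3 | $2$ | $11/6$ | $4/3$ |

The first row is $f=x_1+2x_2+\frac12(x_1+x_2)^2$. With $m$ equal intervals on both axes, its best error is of order $m^{-2}$, whatever the weights and shapes. If the intervals alternate between lengths of order $m^{-1}$ and $m^{-2}$, the same number of rules gives order $m^{-3}$.

Every graph also occurs in Theorem 2. Take $d=\nu=1$, $f=\sum_ix_i$ and
$$f^{(1)}=\sum_ix_i^3+\sum_{\{i,k\}\in G,\ i<k}x_i^2x_k .$$
Then $\omega_i=h\,\partial_i^2f^{(1)}$. For $i<k$, the difference $\partial_k\omega_i-\partial_i\omega_k$ equals $2h$ on the edges and $0$ otherwise.

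## 6. Conclusions and future work

For a nondegenerate target, disturbing the antecedents can raise the order of accuracy from two to three in the monotone inputs, and in no others. With equally distributed Fsets, several inputs can share this gain exactly when no two of them are joined in the curvature graph. Nearly coincident centres remove the restriction, and formula (8) gives the price of keeping the Fsets well separated. The derivative models obey the same law with a different graph.

The results concern orders only, for the partitions of Assumption 1 and for consequents that do not depend on $x$. The leading constants remain to be found, as do the orders for non-regular targets. It is also open how much of the gain survives when the weights are learned from noisy samples.
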